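# Short Convergence Proofs for Adaptive Methods for Pseudomonotone Equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the theorems of Semenov and Vedel on adaptive extraproximal and two-stage proximal algorithms in Hadamard spaces. The assumptions are theirs: the problem is solvable, the feasible set is closed and convex, and the bifunction is pseudomonotone, of Lipschitz type, weakly upper semicontinuous in the first argument, and convex and lower semicontinuous in the second. Weak convergence follows from one inequality and one compactness lemma. Strong convergence of the Halpern regularization follows from the same two facts by a penalty argument. This argument needs no preliminary bound on the iterates, no division into cases, and no lemma of Maingé type. It also proves strong convergence of the regularized two-stage algorithm, which those authors left open.

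**Keywords**

Equilibrium problem, Hadamard space, pseudomonotone bifunction, adaptive step size, extraproximal algorithm, Halpern regularization

## 1. Introduction

Optimization problems, variational inequalities and many games are instances of the equilibrium problem [2]

$$\text{find } x\in C:\quad F(x,y)\ge 0\quad \forall y\in C. \tag{1}$$

Two standard methods for (1) are the extraproximal method [4], which descends from that of Korpelevich [3], and the two-stage proximal method [6], which descends from that of Popov [5]. They were carried over to Hadamard spaces [7] in [8] and [9], respectively. A step size rule that needs no Lipschitz constants was studied in Hilbert spaces in [10], on Hadamard manifolds in [11], and in Hadamard spaces in [12].

Semenov and Vedel [1] consider both adaptive methods and their Halpern regularizations [13], under the assumptions listed in Section 3. Their Theorem 1 gives weak convergence of the extraproximal method. Its proof combines a Fejér inequality, a lemma on series, a second chain of estimates for weak limit points, and Opial's lemma. Their Theorem 2, on the two-stage method, is stated without proof.

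Their Theorem 3 gives strong convergence of the regularized extraproximal method. Its proof first bounds the iterates and then treats two cases, one of them by Maingé's lemma [14]. The shortest related argument we know is that of Khatibzadeh and Mohebbi [15, Theorem 2.3] for strongly quasi-nonexpansive sequences. It replaces the two cases by a lemma of Saejung and Yotkaew [16]. It still bounds the iterates first, and then analyses every subsequence along which the distance to the target is asymptotically nondecreasing.

We prove Theorems 1–3 of [1] at full strength, using only three textbook facts about Hadamard spaces. The main simplification concerns strong convergence. Let $a$ be the anchor, $\alpha_n$ its weight, $z_n$ the result of the proximal steps, $e_n$ their residual, and $S$ the solution set. The Halpern step produces the quantity

$$b_n=d^2(a,z_n)+\frac{c\,e_n}{\alpha_n},$$

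which is a penalty function for minimizing $d^2(a,\cdot)$ over $S$. An upper bound on $b_n$ along a subsequence both confines $z_n$ to a ball and forces $e_n\to0$, so that ball contains a solution. Hence $\liminf b_n\ge d^2(a,S)$, and convergence follows at once. The same observation settles the case left open in [1, Remark 4].

For weak convergence we keep the classical Fejér strategy, and the gain is more modest. The basic inequality is the sum of two proximal inequalities. It also identifies the weak limit points, and one comparison of asymptotic radii replaces Opial's lemma.

Several ingredients are known. Keeping the test point free in the basic inequality is done in [11]. The comparison of radii is a form of an argument of Dhompongsa and Panyanak [17]. The lagged term for the two-stage method comes from [1, 5, 6, 9]. Dividing a residual by $\alpha_n$ is a device from the literature on split feasibility problems. It also appears in [18], there together with a prior bound on the iterates and Maingé's lemma. Our contribution is to let the single quantity $b_n$ replace both of those steps.

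## 2. Preliminaries

A Hadamard space is a complete geodesic metric space $(X,d)$ in which

$$d^2\big(tx\oplus(1-t)y,\,w\big)\le t\,d^2(x,w)+(1-t)\,d^2(y,w)-t(1-t)\,d^2(x,y) \tag{2}$$

for all $x,y,w\in X$ and $t\in[0,1]$. Here $tx\oplus(1-t)y$ is the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $y$. Convexity of sets and functions is understood along geodesics. By (2), closed balls are convex.

We use the following facts from [7].

**(H1)** For a bounded sequence $(x_n)$, the function $w\mapsto\limsup_n d(x_n,w)$ has exactly one minimizer in $X$, called the asymptotic center.

A bounded sequence *converges weakly* to $x$, written $x_n\rightharpoonup x$, if $x$ is the asymptotic center of each of its subsequences. Clearly $x_n\rightharpoonup x$ and $d(x_n,y_n)\to0$ imply $y_n\rightharpoonup x$.

**(H2)** Every sequence in a bounded closed convex set $K$ has a subsequence converging weakly to a point of $K$.

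**(H3)** Let $C$ be nonempty, closed and convex, let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\lambda>0$, $x\in X$. Then $2\lambda\varphi+d^2(x,\cdot)$ has exactly one minimizer on $C$, denoted by $\operatorname{prox}_{\lambda\varphi}x$. For $\varphi=0$ it is the metric projection $P_Cx$.

The next inequality is standard; we include its proof.

**Lemma 1.** If $u=\operatorname{prox}_{\lambda\varphi}x$, then

$$2\lambda\varphi(u)+d^2(x,u)+d^2(u,w)\le 2\lambda\varphi(w)+d^2(x,w)\qquad\forall w\in C. \tag{3}$$

**Proof.** Put $g=2\lambda\varphi+d^2(x,\cdot)$. For $t\in(0,1)$, minimality and (2) give

$$g(u)\le g\big(tw\oplus(1-t)u\big)\le t\,g(w)+(1-t)\,g(u)-t(1-t)\,d^2(u,w).$$

Subtract $(1-t)g(u)$, divide by $t$, and let $t\to0$. ∎

## 3. Equilibrium problems in Hadamard space

From now on $C$ is a nonempty closed convex subset of a Hadamard space $X$, the solution set $S$ of (1) is nonempty, and $F:C\times C\to\mathbb R$ satisfies the conditions of [1]:

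1. $F(x,x)=0$ for $x\in C$.
2. Each $F(x,\cdot)$ is convex and lower semicontinuous.
3. If $x_n\rightharpoonup x$ in $C$, then $\limsup_n F(x_n,y)\le F(x,y)$ for each $y\in C$.
4. $F(x,y)\ge0$ implies $F(y,x)\le0$.
5. For some $L>0$ and all $x,y,z\in C$,
$$F(x,z)-F(x,y)-F(y,z)\le L\big(d^2(x,y)+d^2(y,z)\big).$$

In [1] condition 5 has two constants; take $L$ to be the larger one. By condition 4,

$$F(y,x^*)\le0\qquad\forall y\in C,\ x^*\in S. \tag{4}$$

**Remark 1.** The projection $P_S$ is well defined, by the usual Minty argument (cf. [19]). Suppose that $F(y,x)\le0$ for all $y\in C$, and put $y_t=ty\oplus(1-t)x$. Then $0=F(y_t,y_t)\le tF(y_t,y)$ by condition 2, and letting $t\to0$ gives $F(x,y)\ge0$ by condition 3. Together with (4), this shows that $S=\bigcap_{y\in C}\{x\in C:F(y,x)\le0\}$, which is closed and convex.

## 4. Adaptive algorithms

All four algorithms of [1] share one step. Fix $\tau\in(0,1)$ and $\lambda_1>0$. Given $x_n,p_n\in C$, compute

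$$y_n=\operatorname{prox}_{\lambda_nF(p_n,\cdot)}x_n,\qquad z_n=\operatorname{prox}_{\lambda_nF(y_n,\cdot)}x_n, \tag{5}$$

$$\lambda_{n+1}=\begin{cases}\lambda_n,& D_n\le0,\\[2pt] \min\{\lambda_n,\ \tau E_n/(2D_n)\},& D_n>0,\end{cases} \tag{6}$$

where

$$D_n=F(p_n,z_n)-F(p_n,y_n)-F(y_n,z_n),\qquad E_n=d^2(p_n,y_n)+d^2(y_n,z_n).$$

Since $D_n\le LE_n$, the sequence $(\lambda_n)$ is nonincreasing and bounded below by $\min\{\lambda_1,\tau/(2L)\}>0$. In particular, $\lambda_n/\lambda_{n+1}\to1$. We call

$$e_n=d^2(p_n,x_n)+d^2(x_n,y_n)+d^2(y_n,z_n)$$

the *residual*. Note that $E_n\le2e_n$.

**Algorithm 1.**

**Initialization.** Take $x_1\in C$, $\tau\in(0,1)$, $\lambda_1>0$.

**Step 1.** Compute (5) and (6) with $p_n=x_n$.

**Step 2.** Put $x_{n+1}=z_n$, increase $n$, and return to Step 1.

The next two lemmas hold however the points $x_n,p_n\in C$ are chosen.

**Lemma 2.** Let $\theta>\tau$. There is $N$ such that, for all $n\ge N$ and $w\in C$,

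$$d^2(z_n,w)+d^2(x_n,y_n)+d^2(y_n,z_n)\le d^2(x_n,w)+2\lambda_nF(y_n,w)+\theta E_n. \tag{7}$$

**Proof.** Apply (3) to the two points in (5), with test points $z_n$ and $w$:

$$2\lambda_nF(p_n,y_n)+d^2(x_n,y_n)+d^2(y_n,z_n)\le2\lambda_nF(p_n,z_n)+d^2(x_n,z_n),$$

$$2\lambda_nF(y_n,z_n)+d^2(x_n,z_n)+d^2(z_n,w)\le2\lambda_nF(y_n,w)+d^2(x_n,w).$$

Their sum is (7) with $2\lambda_nD_n$ in place of $\theta E_n$. By (6), $2\lambda_nD_n\le\tau(\lambda_n/\lambda_{n+1})E_n\le\theta E_n$ for large $n$. ∎

**Lemma 3.** Let $K\subseteq C$ be bounded, closed and convex. Suppose that $z_n\in K$ and $e_n\to0$ along an infinite set $I\subseteq\mathbb N$. Then $x_n\rightharpoonup x^*$ along an infinite set $J\subseteq I$, for some $x^*\in S\cap K$.

**Proof.** By (H2), $z_n\rightharpoonup x^*\in K$ along some infinite $J\subseteq I$. As $e_n\to0$, also $x_n\rightharpoonup x^*$ and $y_n\rightharpoonup x^*$ along $J$. For $w\in C$, inequality (7) with $\theta=1$ gives

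$$2\lambda_nF(y_n,w)\ge d^2(z_n,w)-d^2(x_n,w)-2e_n .$$

The right side tends to $0$ along $J$, because the points are bounded and $d(x_n,z_n)\to0$. Since $\inf\lambda_n>0$, condition 3 yields $F(x^*,w)\ge0$. ∎

When $p_n=x_n$ we have $E_n=e_n=d^2(x_n,y_n)+d^2(y_n,z_n)$. Fix $c\in(0,1-\tau)$. Then (4) and (7) with $\theta=1-c$ give, for large $n$,

$$d^2(z_n,x^*)+c\,e_n\le d^2(x_n,x^*)\qquad\forall x^*\in S. \tag{8}$$

**Theorem 1.** Under the assumptions of Section 3, the sequences $(x_n)$ and $(y_n)$ of Algorithm 1 converge weakly to the same point of $S$, and $d(y_n,x_n)\to0$, $d(y_n,x_{n+1})\to0$.

**Proof.** Since $z_n=x_{n+1}$, inequality (8) shows that $d(x_n,x^*)$ converges for every $x^*\in S$, and then that $e_n\to0$.

In particular, $(z_n)$ lies in the intersection of $C$ with a closed ball. Given any infinite $I\subseteq\mathbb N$, take $J\subseteq I$ and $x^*\in S$ from Lemma 3. For every $w\in X$,

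$$\lim_{n\to\infty}d(x_n,x^*)=\lim_{n\in J}d(x_n,x^*)\le\limsup_{n\in J}d(x_n,w)\le\limsup_{n\in I}d(x_n,w)\le\limsup_{n\to\infty}d(x_n,w).$$

So $x^*$ is the asymptotic center both of $(x_n)_{n\in I}$ and of the whole sequence. By (H1) it does not depend on $I$, and thus $x_n\rightharpoonup x^*$. The other assertions follow from $e_n\to0$. ∎

We turn to the two-stage method.

**Algorithm 2.**

**Initialization.** Take $x_1,y_0\in C$, $\tau\in(0,\frac13)$, $\lambda_1>0$.

**Step 1.** Compute (5) and (6) with $p_n=y_{n-1}$.

**Step 2.** Put $x_{n+1}=z_n$, increase $n$, and return to Step 1.

**Lemma 4.** Let $p_n=y_{n-1}$ and $0<c<\frac13-\tau$. For $x^*\in S$ put $V_n=d^2(x_n,x^*)+\frac23d^2(x_n,y_{n-1})$. Then, for large $n$,

$$d^2(z_n,x^*)+\tfrac23d^2(z_n,y_n)+c\,e_n\le V_n. \tag{9}$$

**Proof.** The number $T_n=2d^2(y_{n-1},x_n)+2d^2(x_n,y_n)+d^2(y_n,z_n)$ is at least $E_n$ and at least $e_n$. For $\theta=\frac13-c$ we therefore have $\theta E_n\le\frac13T_n-c\,e_n$. Insert this into (7) and use (4). ∎

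**Theorem 2.** Under the assumptions of Section 3, the sequences $(x_n)$ and $(y_n)$ of Algorithm 2 converge weakly to the same point of $S$.

**Proof.** Here (9) reads $V_{n+1}+c\,e_n\le V_n$. So $V_n$ converges and $e_n\to0$. Since $0\le V_n-d^2(x_n,x^*)\le e_n$, the distance $d(x_n,x^*)$ converges for every $x^*\in S$. The second paragraph of the proof of Theorem 1 now applies unchanged. ∎

**Remark 2.** In [1], Algorithm 1 stops when $x_n=y_n$, and Algorithm 2 stops when $x_{n+1}=x_n=y_n$. In either event $x_n=\operatorname{prox}_{\lambda_nF(x_n,\cdot)}x_n$, so $x_n\in S$ by (3). Omitting these tests therefore loses nothing.

## 5. Regularized adaptive algorithms

Fix an anchor $a\in C$ and weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $x^*=P_Sa$ and $R=d(a,x^*)$.

**Algorithm 3.** Run Algorithm 1 with the update in Step 2 replaced by

$$x_{n+1}=\alpha_na\oplus(1-\alpha_n)z_n. \tag{10}$$

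The following lemma assumes nothing about boundedness, nor about the choice of $x_n,p_n\in C$.

**Lemma 5.** Let $c>0$ and $b_n=d^2(a,z_n)+c\,e_n/\alpha_n$. Then $\liminf_n b_n\ge R^2$.

**Proof.** Otherwise there is $r\in[0,R)$ such that $b_n\le r^2$ for infinitely many $n$. Along these indices, $z_n$ lies in $K=\{x\in C:d(a,x)\le r\}$ and $e_n\le\alpha_nr^2/c\to0$. By Lemma 3, $K$ contains a solution. This contradicts $r<R$. ∎

**Theorem 3.** Under the assumptions of Section 3, the sequences $(x_n)$, $(y_n)$, $(z_n)$ of Algorithm 3 converge in the metric to $P_Sa$.

**Proof.** Put $s_n=d^2(x_n,x^*)$ and take $c$ as in (8). For large $n$, (2) and (8) give

$$\begin{aligned}s_{n+1}&\le\alpha_nR^2+(1-\alpha_n)d^2(z_n,x^*)-\alpha_n(1-\alpha_n)d^2(a,z_n)\\ &\le(1-\alpha_n)s_n+\alpha_n\big(R^2-(1-\alpha_n)b_n\big).\end{aligned} \tag{11}$$

Let $\varepsilon>0$. By Lemma 5, $R^2-(1-\alpha_n)b_n\le\varepsilon$ for large $n$. Hence $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$ from some index $m$ on, and

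$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^{n}(1-\alpha_k)\longrightarrow0 .$$

Thus $s_n\to0$. Finally, $c\,e_n\le s_n$ by (8), so $y_n$ and $z_n$ also tend to $x^*$. ∎

The product estimate is the usual proof of Xu's lemma on recursive inequalities [20]. The argument extends to the two-stage method.

**Algorithm 4.** Run Algorithm 2 with the update in Step 2 replaced by (10).

This is Algorithm 4 of [1] with the loop entered at a different place (compare [21]). Our $x_n$, $z_n$, $\alpha_n$ are called $z_n$, $x_{n+1}$, $\alpha_{n+1}$ there.

**Theorem 4.** Under the assumptions of Section 3, the sequences $(x_n)$, $(y_n)$, $(z_n)$ of Algorithm 4 converge in the metric to $P_Sa$.

**Proof.** Take $c$ and $V_n$ from Lemma 4. Write $\alpha=\alpha_n$, $\delta=d(z_n,y_n)$ and $h=d(a,z_n)$. By (10), $d(x_{n+1},y_n)\le\delta+\alpha h$. We have $2\alpha\delta h\le\sqrt\alpha\,(\delta^2+\alpha h^2)$, and $\delta^2+\alpha h^2\le\alpha b_n/c$ because $c<1$. Therefore

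$$d^2(x_{n+1},y_n)\le(1-\alpha)\delta^2+(\alpha+\sqrt\alpha)(\delta^2+\alpha h^2)\le(1-\alpha)\delta^2+\frac{2\alpha^{3/2}}{c}\,b_n .$$

Add $\frac23$ of this inequality to the first line of (11), which uses only (2) and (10). Then (9) gives, for large $n$,

$$V_{n+1}\le(1-\alpha_n)V_n+\alpha_n\big(R^2-\gamma_nb_n\big),\qquad\gamma_n=1-\alpha_n-\frac{4\sqrt{\alpha_n}}{3c}\to1 .$$

By Lemma 5, $\limsup_n(R^2-\gamma_nb_n)\le0$. The product estimate from the proof of Theorem 3 now gives $V_n\to0$. Since $c\,e_n\le V_n$ by (9), all three sequences tend to $x^*$. ∎

## 6. Application to variational inequalities

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $A:C\to H$, and put $F(x,y)=(Ax,y-x)$. Weak convergence in the sense of Section 2 is then the usual one. Problem (1) is the variational inequality for $A$, and the basic step becomes

$$y_n=P_C(x_n-\lambda_nAp_n),\qquad z_n=P_C(x_n-\lambda_nAy_n),\qquad D_n=(Ap_n-Ay_n,\,z_n-y_n).$$

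For Algorithm 3, the following statement is Theorem 4 of [1].

**Theorem 5.** Let $A$ be pseudomonotone, Lipschitz continuous and sequentially weakly continuous, and let $S\neq\varnothing$. Then the sequences $(x_n)$, $(y_n)$, $(z_n)$ of Algorithms 3 and 4 converge in norm to $P_Sa$.

**Proof.** Conditions 1, 2 and 4 are immediate. Condition 5 follows from $F(x,z)-F(x,y)-F(y,z)=(Ax-Ay,z-y)$.

For condition 3, let $u_n\rightharpoonup u$ in $C$. Since $F(u_n,w)=(Au_n,w-u)+F(u_n,u)$ and $Au_n\rightharpoonup Au$, it suffices to show that $\limsup_nF(u_n,u)\le0$. Suppose instead that $F(u_n,u)\ge\varepsilon>0$ along a subsequence.

Take $v\in C$ and put $q=u+t(v-u)$. As $(Au_n)$ is bounded, for all small $t>0$ we have $F(u_n,q)\ge0$ along the whole subsequence, and so $F(q,u_n)\le0$. Letting $n\to\infty$ gives $(Aq,v-u)\ge0$, and letting $t\to0$ gives $(Au,v-u)\ge0$. Thus $u\in S$, and (4) contradicts $F(u_n,u)\ge\varepsilon$. Theorems 3 and 4 now apply. ∎

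## 7. Conclusions

Under the assumptions of Section 3, the convergence theorems of [1] rest on inequality (7) and on the passage to the limit in Lemma 3. The weak theorems need one further comparison of asymptotic radii. The strong theorems need the penalty bound of Lemma 5, which replaces both the boundedness argument and the analysis of nonmonotone subsequences. That bound does not depend on how the iterates are updated, which is why it also covers the regularized two-stage algorithm.
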